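# Thompson Sampling with Sparse Gaussian Process Models of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for Thompson sampling (TS) with sparse Gaussian process (GP) models require a number of inducing variables that grows with the horizon $T$. We ask whether, for a given objective, it has to grow at all. We consider squared exponential kernels, Matérn kernels with $\nu>2$, and objectives with a unique nondegenerate interior maximum. The answer depends on one part of the sample, the prior residual that restores the variance missed by the inducing variables. Without the residual, a model of fixed size has regret $\tilde O(\sqrt T)$, although it remains misspecified forever. With the full residual, the same inducing points generically give regret of order at least $T^{2/3}$. We also determine the cost of the residual, including the constant. For a suitable likelihood variance, the cost per query is $\frac12\operatorname{tr}(A^{-1}\Sigma)$ to leading order, where $-A$ is the Hessian of the objective at its maximizer and $\Sigma$ is the covariance of the residual's gradient there.

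## 1 Introduction

Thompson sampling [1] optimizes an unknown function by querying the maximizers of random draws from a model. With an exact GP model it has regret guarantees [2], but its cost per step grows with the data. Vakili, Moss, Artemev, Dutordoir and Picheny [3] analysed a scalable version, S-GP-TS, which combines sparse variational GPs (SVGPs) [4] with decoupled sampling [5]. They recover the regret bound of exact TS when the number $m$ of inducing variables grows polynomially in $T$ for Matérn kernels, or like $(\log T)^d$ for the squared exponential (SE) kernel. Their experiments, however, hold $m$ constant.

Other guarantees for scalable kernel bandits also use growing models, whether these are built by sketching [6], quadrature features [7] or greedy interpolation [8]. A model of fixed size is misspecified, and the standard bounds for misspecified bandits contain a term linear in $T$ [9, 10, 11]. These bounds describe the worst objective for a given model. They leave open whether each objective can be optimized by a fixed model.

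Two lines of work are closest to ours. Liu et al. [12, 13] introduced *gap-adjusted* misspecification, in which the approximation error at a point is at most $\rho$ times its suboptimality. With $m$ features, they obtain $\tilde O(\sqrt T)$ regret for LinUCB if $\rho=O(1/(m\sqrt{\log T}))$, and for phased elimination if $\rho=O(1/\sqrt m)$. Separately, Iwazaki [14] and Takeno and Iwazaki [15] used quadratic growth at the optimum to prove $\tilde O(\sqrt T)$ regret for exact GP-UCB and exact GP-TS, for objectives drawn from the prior.

We make three contributions. First, we show that S-GP-TS tracks the maximizer of the objective plus the prior residual (Theorem 1). The accuracy required of the model depends on neither $T$ nor $m$. Second, we deduce that removing the residual gives $\tilde O(\sqrt T)$ regret with a bounded number of inducing variables (Theorem 2). To our knowledge, no sublinear bound was known for TS with a misspecified sparse GP of fixed size on a continuous domain. Third, we bound the cost of keeping the residual from both sides (Theorems 3 and 4).

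Our proofs use the self-bounding idea of [12] and the localization of information gain in [14]. They also use the observation of Abeille, Janz and Pike-Burke [16] that curvature can replace optimism in the analysis of TS.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$. At each step $t=1,\dots,T$, the learner selects $B$ points $x_{t,b}\in\mathcal X$ and observes $y_{t,b}=f(x_{t,b})+\eta_{t,b}$. We write $n=TB$ and

$$R(T,B;f)=\mathbb E\sum_{t=1}^T\sum_{b=1}^B\big(f(x^*)-f(x_{t,b})\big),$$

where $x^*$ maximizes $f$.

Let $k$ be a kernel with $k(x,x)\le1$. Let $H$ be its reproducing kernel Hilbert space, with norm $\|\cdot\|$, and put $k_x=k(x,\cdot)$. Hölder norms on $\mathcal X$ are denoted by $\|\cdot\|_{C^p}$.

**Assumption 1.** The noise variables are independent of each other and of the algorithm's random draws, and are $\sigma$-sub-Gaussian for some $\sigma>0$.

**Assumption 2.** There are non-integers $2<p<q$ such that $H$ embeds continuously in $C^q(\mathcal X)$.

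**Assumption 3.** The objective $f\in H$ has a unique maximizer $x^*$. It lies in the interior of $\mathcal X$, and $A=-\nabla^2f(x^*)$ is positive definite.

Assumption 2 holds for the SE kernel with any $q$, and for the Matérn kernel with any $q<\nu$. Assumption 3 allows any number of lower local maxima.

Unless stated otherwise, constants $c,C,a>0$ depend only on $d,k,p,q,\sigma$ and $f$. In particular, they do not depend on the sparse model, its likelihood variance, $B$ or $T$. The notation $\tilde O$ hides such constants and powers of $\log n$.

## 3 Sparse Gaussian Process Models

We describe an SVGP by a subspace $V\subset H$ of dimension $m$, with orthogonal projection $\Pi$.

- For *inducing points* $Z$, we have $V=\operatorname{span}\{k_z:z\in Z\}$.
- For *inducing features*, we have $V=\operatorname{span}\{\phi_1,\dots,\phi_m\}$, where $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$ is the Mercer expansion.

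The subspace is chosen before the first query and is never changed. Its accuracy is

$$\varepsilon_V=\sup_{x\in\mathcal X}\|(I-\Pi)k_x\|.$$

For inducing points, $\varepsilon_V$ is at most a constant times the fill distance of $Z$. For inducing features, $\varepsilon_V\to0$ as $m\to\infty$ by Mercer's theorem.

Given a likelihood variance $\tau$, define an operator on $V$ and an element of $V$ by

$$\Lambda_t=I+\frac1\tau\sum_{j\le t,\,b}\Pi k_{x_{j,b}}\otimes\Pi k_{x_{j,b}},\qquad \mu_t=\frac1\tau\Lambda_t^{-1}\sum_{j\le t,\,b}y_{j,b}\,\Pi k_{x_{j,b}}.$$

The function $\mu_t$ is the SVGP posterior mean.

## 4 Thompson Sampling with a Fixed Sparse Model

We study the two decoupled sampling rules of [3] with scaling parameter $\alpha_t=1$, the value used in their experiments. Appendix A shows that both take the form

$$\tilde f_{t,b}=\mu_{t-1}+\zeta_{t,b}+r_{t,b},\qquad x_{t,b}\in\operatorname*{argmax}_{x\in\mathcal X}\tilde f_{t,b}(x).\tag{1}$$

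Here $\zeta_{t,b}\sim\mathcal N(0,\Lambda_{t-1}^{-1})$ is a random element of $V$. The *prior residual* $r_{t,b}$ is a fresh copy of

$$r=\sum_{j=1}^M w_j\sqrt{\lambda_j}\,(I-\Pi)\phi_j,\qquad w_j\overset{\text{iid}}\sim\mathcal N(0,1).\tag{2}$$

All draws in a step are independent given the past, and ties are broken measurably.

The choice $M=\infty$ gives an exact sample from the SVGP posterior. The residual vanishes if $M=0$, or if inducing features are used with $M=m$. In that case (1) samples from the subset-of-regressors posterior [17].

## 5 Regret Analysis

We first prove a bound for an arbitrary residual, and then specialize it to (2). The remaining proofs are in Appendix B.

### 5.1 A Tracking Bound for General Residuals

A sufficiently accurate model contains a function whose error vanishes at $x^*$ faster than the suboptimality gap does. Put $\theta=1-p/q$.

**Lemma 1.** Under Assumptions 2 and 3, if $\varepsilon_V\le c$, there is $u\in V$ such that

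$$\|u\|\le2\|f\|,\qquad\|f-u\|_{C^p}\le C\varepsilon_V^\theta,\qquad|f(x)-u(x)|\le C\varepsilon_V^\theta|x-x^*|^p\quad\text{for all }x.$$

The model is therefore gap-adjusted misspecified in the sense of [12]. The conditions of [12, 13] would also require the error to decay at a prescribed rate in $m$, which our analysis does not need.

Call a residual *small* if $\|r\|_{C^2}\le c_0$, for a constant $c_0\le1$ fixed in Appendix B.1. Let $\chi=|\nabla r(x^*)|$ if $r$ is small, and $\chi=1$ otherwise. Define

$$\Psi=\mathbb E\chi^{2p},\qquad\mathcal E_n=\sqrt{\tau n}\,\log^a(e+n/\tau).$$

Let $x^\circ_{t,b}$ be a maximizer of $f+r_{t,b}$.

**Theorem 1.** Under Assumptions 1–3, there are constants $\varepsilon_0,\tau_0,C,a>0$ with the following property. Suppose that

$$\varepsilon_V\le\varepsilon_0,\qquad\tau\ge\max\{\tau_0,B\},\tag{3}$$

and run (1) with i.i.d. residuals having any law on $C^2(\mathcal X)$. With probability at least $1-5e^{-\tau}$, for every $T$ such that $n\Psi\le\tau$,

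$$\sum_{t=1}^T\sum_{b=1}^B|x_{t,b}-x^\circ_{t,b}|^2\le C\mathcal E_n .$$

The same $\varepsilon_0$ and $\tau_0$ serve in the next three theorems.

### 5.2 Decoupled Sampling with and without the Residual

If $r=0$, then $\Psi=0$ and $x^\circ_{t,b}=x^*$. Since $f(x^*)-f(x)\le C|x-x^*|^2$, Theorem 1 gives the following at once.

**Theorem 2.** Under Assumptions 1–3 and (3), let $r=0$. With probability at least $1-5e^{-\tau}$, simultaneously for all $T$,

$$\sum_{t=1}^T\sum_{b=1}^B\big(f(x^*)-f(x_{t,b})\big)\le C\sqrt{\tau n}\,\log^a(e+n/\tau).$$

In particular, $\tau=\max\{\tau_0,B,\log n\}$ gives $R(T,B;f)=\tilde O(B\sqrt T)$.

In the first statement, no parameter of the algorithm depends on the horizon. The model occupies $O(m^2)$ memory, and its update cost does not depend on $t$. The order $\sqrt T$ is already the minimax order for concave quadratic objectives [18].

The law of the residual is unaffected by the data, so a nonzero residual keeps displacing the queries from $x^*$. Put

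$$\Sigma=\operatorname{Cov}\big(\nabla r(x^*)\big),\qquad\Phi=\tfrac12\operatorname{tr}(A^{-1}\Sigma),\qquad\omega=\min\{1,p-2\}.$$

**Theorem 3.** Under Assumptions 1–3 and (3), let $r$ be given by (2) with $0\le M\le\infty$. Then $\Psi\le C\Phi^p+C\exp(-c\,\varepsilon_V^{-2\theta})$. If also $\tau\ge\max\{\log n,\,n\Psi\}$, then

$$\big|R(T,B;f)-n\Phi\big|\le C\Big(\varepsilon_V^{\theta\omega}\,n\Phi+\sqrt{n\Phi\,\mathcal E_n}+\mathcal E_n\Big).$$

Under these conditions, $R(T,B;f)=(1+o(1))\,n\Phi$ whenever $\varepsilon_V\to0$ and $\mathcal E_n=o(n\Phi)$. The leading term depends on the model only through the derivatives of $r$ at one point. In contrast, the analysis in [3] controls a KL divergence between whole posteriors.

Theorem 3 restricts $\tau$ in terms of $n$. The next result shows that no value of $\tau$ allowed by (3) restores the rate of Theorem 2.

**Theorem 4.** Under Assumptions 1–3 and (3), let $r$ be given by (2). Suppose that, for some $c_r>0$,

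$$\operatorname{Var}\big(r(y)-r(x^*)\big)\ge c_r^2|y-x^*|^2\quad\text{for all }y\in\mathcal X.\tag{4}$$

Then, for all $T$,

$$R(T,B;f)\ge c\,\frac{n^{p/(p+1)}}{\log^2(e+n)},$$

where $c$ may also depend on $c_r$.

### 5.3 Consequences for Matérn and SE Kernels

**Corollary 1.** Suppose that Assumptions 1 and 3 hold, and that $k$ is the SE kernel or a Matérn kernel with $\nu>2$. Use inducing points $Z$ and exact SVGP samples ($M=\infty$).

1. If $x^*\notin Z$, then (4) holds.
2. Let $k$ be Matérn and let $Z$ be a regular grid of $m$ points. Fix $s\in(2,\nu)$ and take $\tau=B+\log n+n\,m^{-2s(\nu-1)/d}$. For all sufficiently large $m$ and $n$,
$$c\,n\,m^{-2(\nu-1)/d}-\tilde O(\sqrt{Bn})\le R(T,B;f)\le C\,n\,m^{-2(\nu-1)/d}+\tilde O(\sqrt{Bn}).$$

With this $\tau$ and fixed $B$, exact SVGP sampling on a grid therefore has regret $\tilde O(\sqrt T)$ exactly when $m\gtrsim T^{d/(4\nu-4)}$, up to logarithmic factors. Table 1 collects the results.

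| Result | Residual | $m$ (Matérn) | $m$ (SE) | Regret |
|---|---|---|---|---|
| [3], inducing points | kept | $T^{2d/(2\nu-d)}$ | $(\log T)^d$ | $\tilde O(\gamma_T\sqrt T)$ |
| [3], inducing features | kept | $T^{d/(2\nu)}$ | $(\log T)^d$ | $\tilde O(\gamma_T\sqrt T)$ |
| Corollary 1, grid | kept | $T^{d/(4\nu-4)}$ | not treated | $\tilde O(\sqrt T)$ |
| Theorem 4 | kept | fixed | fixed | $\tilde\Omega(T^{p/(p+1)})$ |
| Theorem 2 | removed | fixed | fixed | $\tilde O(\sqrt T)$ |

*Table 1: Model size and regret for $B=1$, with $\gamma_T$ the maximal information gain. The first two rows are uniform over a ball of $H$. The others concern a given $f$ satisfying Assumption 3.*

## 6 Discussion

For a given objective with a nondegenerate maximum, the prior residual is the only reason a sparse model has to grow with the horizon. Once the model is moderately accurate, the residual improves the posterior approximation but worsens the regret rate.

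Theorem 3 also suggests a criterion for placing inducing points. Suppose $Z$ contains a point $z$ with $|z-x^*|\le\varrho$, together with its $d$ coordinate neighbours at distance $\varrho$. By Rolle's theorem, each partial derivative of a function vanishing on $Z$ has a zero within $2\varrho$ of $x^*$, so $\Phi\le C\varrho^2$. This is consistent with the advantage of k-means placement observed in [3]. It does not prove that advantage, because their inducing points move between steps.

The results have several limitations. The thresholds $\varepsilon_0$ and $\tau_0$ depend on $f$, and $\tau_0$ may exceed the true noise variance. A learner who does not know them can take $\tau=B+\log n$ and let $\varepsilon_V$ tend to zero arbitrarily slowly with the horizon. We assume that samples are maximized exactly, and we have not optimized the constants or the dependence on $B$. Finally, we do not know whether Theorem 4 can be strengthened to linear regret for every $\tau$.

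## Appendix A: Complements on the Sampling Rules

Given inducing variables $\mathbf u$, let $v_{\mathbf u}\in V$ be the conditional mean of the GP prior. It equals $k_{Z,\cdot}^\top K_{Z,Z}^{-1}\mathbf u$ for inducing points, and $\sum_{j\le m}u_j\phi_j$ for inducing features. Under the prior, $v_{\mathbf u}$ is a standard Gaussian element of $V$.

The optimal variational density of $\mathbf u$ is proportional to its prior density times $\prod_{j,b}\exp\big(-(y_{j,b}-v_{\mathbf u}(x_{j,b}))^2/(2\tau)\big)$ [4]. This is Bayesian linear regression in $V$, so under this density $v_{\mathbf u}\sim\mathcal N(\mu_t,\Lambda_t^{-1})$.

Let $g_M=\sum_{j\le M}w_j\sqrt{\lambda_j}\phi_j$. With $\alpha_t=1$, both rules of [3] return $g_M+v_{\mathbf u}-\Pi g_M$. This is (1) with the residual (2).

## Appendix B: Detailed Proofs

We prove Theorem 1, Lemma 1, Theorems 3 and 4, and Corollary 1. The proof of Lemma 1 does not use the others. We rely on three standard facts.

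**Interpolation.** The Hölder interpolation inequality and Assumption 2 give

$$\|h\|_{C^p}\le C\|h\|_\infty^\theta\|h\|^{1-\theta}\qquad(h\in H).\tag{5}$$

If $h\perp V$, then $\|h\|_\infty\le\varepsilon_V\|h\|$, and hence $\|h\|_{C^p}\le C\varepsilon_V^\theta\|h\|$.

**Gaussian series.** Suppose $\|\sum_j a_jh_j\|_{C^p}\le\lambda(\sum_j a_j^2)^{1/2}$ for all finite sums. For standard normal $w_j$, the derivatives of $g=\sum_jw_jh_j$ of order at most two have standard deviation at most $C\lambda$. Their increments have standard deviation at most $C\lambda|x-y|^\omega$. By Dudley's bound and Gaussian concentration, $g$ has $C^2$ paths and

$$\Pr\big(\|g\|_{C^2}>C\lambda(1+w)\big)\le e^{-w^2}\qquad(w\ge0).\tag{6}$$

This applies to $\zeta_{t,b}$ with $\lambda=C$, since $\Lambda_{t-1}\succeq I$. It applies to (2) with $\lambda=C\varepsilon_V^\theta$.

**Bounded sums.** Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ steps. For variables $X_{j,b}$ determined by the past and by $(\zeta_{j,b},r_{j,b})$, write

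$$\mathsf S_t[X]=\frac1\tau\sum_{j\le t,\,b}X_{j,b},\qquad\bar{\mathsf S}_t[X]=\frac1\tau\sum_{j\le t,\,b}\mathbb E_{j-1}X_{j,b}.$$

For $X\in[0,1]$ we have $\mathbb Ee^{X}\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Ville's inequality, each of the bounds

$$\mathsf S_t[X]\le2\bar{\mathsf S}_t[X]+1,\qquad\bar{\mathsf S}_t[X]\le2\mathsf S_t[X]+2\tag{7}$$

then holds for all $t$ with probability at least $1-e^{-\tau}$.

### B.1 Proof of Theorem 1

One quantity, $W_t$ below, controls both the accumulated misspecification and the information gain. We show by induction that it grows polylogarithmically. Early on it is bounded, and samples are optimistic with constant probability. Later we use the curvature of $f$ instead.

**Geometry near the maximizer.** Choose $\rho_0>0$ so that the ball of radius $2\rho_0$ around $x^*$ lies in $\mathcal X$, and $-\nabla^2f\succeq A/2$ on the closed ball $U$ of radius $\rho_0$. Choose $c_1>0$ with $f\le f(x^*)-4c_1$ outside $U$.

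Now fix $c_0\le1$ so small that every $F$ with $\|F-f\|_{C^2}\le2c_0$ satisfies

$$-\nabla^2F\succeq A/4\ \text{ on }U,\qquad F\le F(x^*)-2c_1\ \text{ outside }U.\tag{8}$$

Such an $F$ has a unique maximizer $x_F\in U$, and $\nabla F(x_F)=0$. Write $\Delta_F=F(x_F)-F$. Strong concavity, Taylor's theorem and (8) give

$$\begin{aligned}&c|y-x_F|^2\le\Delta_F(y)\le C|y-x_F|^2&&(y\in\mathcal X),\\&|y-x_F|\le C|\nabla F(y)|&&(y\in U).\end{aligned}\tag{9}$$

Let $u$ be given by Lemma 1, and take $\varepsilon_0$ so small that $\|u-f\|_{C^2}\le c_0$. If $r$ is small, (8) and (9) apply to both $u+r$ and $f+r$. Both functions have gradient $\nabla r(x^*)$ at $x^*$, so both maximizers lie within $C\chi$ of $x^*$.

**Notation.** Put

$$N_t=tB/\tau,\qquad\ell_t=\log(e+N_t),\qquad\kappa=\varepsilon_V^{2\theta}+1/\tau.$$

By choosing $\varepsilon_0$ and $\tau_0$, we can make $\kappa$ smaller than any given constant. No constant below depends on $\kappa\le1$.

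For $v\in V$, let $\|v\|_t^2=\langle v,\Lambda_tv\rangle=\|v\|^2+\tau^{-1}\sum_{j\le t,b}v(x_{j,b})^2$. Define

$$\beta_t=\|\mu_t-u\|_t,\qquad s_t(y)=\sup\{v(y):v\in V,\ \|v\|_t\le1\}.$$

Then $s_t\le1$, and $s_t$ is $C$-Lipschitz.

For a query at step $t$, we drop the indices from $x,x^\circ,\zeta,r,\chi$, and write $\mu,s,\beta$ for $\mu_{t-1},s_{t-1},\beta_{t-1}$. The prediction error is $\psi=(\mu-u)(x)$.

For a linear functional $l$ on $V$, the conditional standard deviation of $l(\zeta)$ is the dual norm of $l$ with respect to $\|\cdot\|_{t-1}$. Thus

$$\operatorname{sd}\zeta(y)=s(y),\qquad|l(\mu-u)|\le\beta\operatorname{sd}l(\zeta).\tag{10}$$

Finally, define

$$W_t=\mathsf S_t\big[|x-x^*|^{2p}\big],\quad\Gamma_t=\mathsf S_t\big[s(x)^2\big],\quad P_t=\mathsf S_t[\psi^2],\quad D_t=\mathsf S_t\big[|x-x^*|^2\big]/N_t .$$

**Information gain.** The next lemma is a local version of the rank and trace decomposition in [19].

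**Lemma 2.** There is a constant $\vartheta\in(0,1)$ such that, for all $t$,

$$\Gamma_t\le C(\ell_t+W_t),\qquad1+\Gamma_t\le C\ell_t(1+W_t)^\vartheta .$$

*Proof.* Define $L_t:V\to\mathbb R^B$ by $L_tv=\tau^{-1/2}(v(x_{t,b}))_b$, and put $G_t=L_t\Lambda_{t-1}^{-1}L_t^*$. Then

$$\Lambda_t=\Lambda_{t-1}+L_t^*L_t,\qquad\operatorname{tr}G_t=\Gamma_t-\Gamma_{t-1}\le B/\tau\le1.$$

Hence $\operatorname{tr}G_t\le2\log\det(I+G_t)$. Telescoping gives

$$\Gamma_t\le2\log\det\Lambda_t\le2\log\det(I+K/\tau),$$

where $K$ is the kernel matrix of the first $tB$ queries.

Let $J\subset H$ be the span of the representers of the derivatives at $x^*$ of orders $0,\dots,\lfloor p\rfloor$. Let $J'$ be the span of $J$ and the functions $k_z$, for $z$ in a grid of mesh $\varrho\le1$.

A unit vector $h\perp J'$ vanishes on the grid, so $\|h\|_\infty\le C\varrho$. By (5), $\|h\|_{C^p}\le C\varrho^\theta$. Its Taylor polynomial at $x^*$ vanishes, so $|h(y)|\le C\varrho^\theta|y-x^*|^p$.

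Given $\delta\in(0,1]$, take $\varrho=c\,\delta^{1/(2\theta)}$ and put $a_0=d/(2\theta)$. Then

$$\dim J'\le C\delta^{-a_0},\qquad\operatorname{dist}(k_y,J')^2\le\delta|y-x^*|^{2p}.$$

Projecting onto $J'$ and its complement splits $K$ into positive semidefinite matrices $K_1+K_2$. They satisfy $\operatorname{rank}K_1\le\dim J'$, $\|K_1\|\le tB$ and $\operatorname{tr}K_2\le\delta\tau W_t$. By concavity of $\log\det$,

$$\Gamma_t\le2\log\det(I+K_1/\tau)+2\operatorname{tr}K_2/\tau\le C\delta^{-a_0}\ell_t+2\delta W_t .$$

The choice $\delta=1$ gives the first claim. The choice $\delta=(1+W_t)^{-1/(1+a_0)}$ gives the second, with $\vartheta=a_0/(1+a_0)$. ∎

**Concentration.** We next bound the sampling fluctuation at the query, and then the estimation error.

**Lemma 3.** At step $t$, we have $\mathbb E_{t-1}\zeta(x)^2\le C\ell_t\,\mathbb E_{t-1}s(x)^2+C(1+N_t)^{-2}$.

*Proof.* Take a grid of mesh $\varrho=(e+N_t)^{-2}$, and let $z$ be the grid point nearest to $x$. Let $\Xi$ be the maximum of $|\zeta|/s$ over the grid, with $0/0=0$. For a large enough constant $C'$, a union bound gives $\mathbb E_{t-1}(\Xi^2-C'\ell_t)_+\le\varrho$. Since $s\le1$,

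$$\zeta(x)^2\le2C'\ell_t\,s(z)^2+2(\Xi^2-C'\ell_t)_++C\varrho^2\|\zeta\|_{C^2}^2 .$$

Now use $s(z)\le s(x)+C\varrho$, the inequality $\ell_t\varrho\le1$, and (6). ∎

**Lemma 4.** There is a constant $C_1$ such that, with probability at least $1-e^{-\tau}$, for all $t\ge0$,

$$\beta_t^2+P_t\le C_1\big(1+\kappa(\ell_t+W_t)\big).\tag{11}$$

*Proof.* At step $t$, form three vectors in $\mathbb R^B$:

$$\mathbf e=L_t(\mu_{t-1}-u),\qquad\mathbf v=\tau^{-1/2}\big((f-u)(x_{t,b})\big)_b,\qquad\mathbf w=\tau^{-1/2}(\eta_{t,b})_b .$$

Put $\mathbf z=\mathbf v+\mathbf w$, $G=G_t$ and $Q=(I+G)^{-1}$. Then $I/2\preceq Q\preceq I$ and $I-Q\preceq G\preceq I$.

The function $\mu_t-u$ minimizes $\|v-(\mu_{t-1}-u)\|_{t-1}^2+|\mathbf z-L_tv|^2$ over $v\in V$. The minimum value is $(\mathbf z-\mathbf e)^\top Q(\mathbf z-\mathbf e)$, and the value at $v=0$ exceeds it by $\beta_t^2$. This gives a form of the ridge regression identity of [20]:

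$$\beta_t^2-\beta_{t-1}^2=\mathbf z^\top(I-Q)\mathbf z+2\mathbf z^\top Q\mathbf e-\mathbf e^\top Q\mathbf e .$$

Using $2\mathbf v^\top Q\mathbf e\le4|\mathbf v|^2+\frac14\mathbf e^\top Q\mathbf e$, we obtain

$$\beta_t^2-\beta_{t-1}^2+\tfrac14|\mathbf e|^2\le6|\mathbf v|^2+X_t,\qquad X_t=2\mathbf w^\top G\mathbf w+2\mathbf w^\top Q\mathbf e-\tfrac14\mathbf e^\top Q\mathbf e .$$

Let $\lambda=\tau/(16\sigma^2)$. Conditionally on the past and the current queries, sub-Gaussianity gives

$$\mathbb E\,e^{4\lambda\mathbf w^\top Q\mathbf e}\le e^{\lambda\mathbf e^\top Q\mathbf e/2},\qquad\mathbb E\,e^{4\lambda\mathbf w^\top G\mathbf w}\le\det(I-G/2)^{-1/2}\le e^{\operatorname{tr}G/2}.$$

For the second bound, write $e^{|\mathbf y|^2/2}=\mathbb E\,e^{\langle\mathbf g,\mathbf y\rangle}$ with $\mathbf g$ standard normal, and integrate over $\mathbf w$ first.

By Cauchy–Schwarz, $\exp(\lambda\sum_{j\le t}X_j-\Gamma_t/4)$ is a supermartingale. So, with probability at least $1-e^{-\tau}$, for all $t$,

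$$\sum_{j\le t}X_j\le16\sigma^2+4\sigma^2\Gamma_t/\tau .$$

By Lemma 1, the terms $|\mathbf v|^2$ sum to at most $C\varepsilon_V^{2\theta}W_t$, and $\beta_0=\|u\|\le2\|f\|$. The first bound of Lemma 2 now gives (11). ∎

**Bounds for one query.** At a step $t\ge2$, let $\operatorname{av}$ denote the average of a function over the queries of the previous steps. Since $\|v\|_{t-1}^2\ge N_{t-1}\operatorname{av}(v^2)$,

$$|\operatorname{av}(\mu-u)|\le\beta/\sqrt{N_{t-1}},\qquad\operatorname{sd}(\operatorname{av}\zeta)\le1/\sqrt{N_{t-1}}.\tag{12}$$

Put $\beta_*^2=2C_1$. Call a time $j$ *regular* if at least one of the following holds, where $c_2$ is a small constant fixed in the next proof.

- **Condition I:** $\beta_j\le\beta_*$.
- **Condition II:** $j\ge1$ and $\sqrt{D_j}+\beta_j/\sqrt{N_j}\le c_2$.

**Lemma 5.** If $t-1$ is regular, then at step $t$,

$$\mathbb E_{t-1}|x-x^\circ|^2\le C(1+\beta)^3\,\mathbb E_{t-1}\big[|\zeta(x)|+s(x)\big]+C\sqrt\Psi .$$

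*Proof.* Fix the past and a small residual $r$, and take expectations over $\zeta$ only. Let $F=u+r$ and let $\hat x$ maximize $\mu+r$. Put $\bar\beta=1+\beta$ and $z=\mathbb E|\zeta(x)|$. By the definitions of $x$ and $\hat x$,

$$\zeta(x)\ge\zeta(y)+(\mu+r)(y)-(\mu+r)(\hat x)\qquad\text{for all }y\in\mathcal X.\tag{13}$$

Taking $y=\hat x$ and positive parts gives $s(\hat x)\le\sqrt{2\pi}\,z$. We claim that

$$\Delta_F(\hat x)\le C\bar\beta^3z.\tag{14}$$

*Case 1: Condition I holds.* This is the optimism argument of [21]. By (10), the event $\zeta(x_F)\ge(u-\mu)(x_F)$ has probability at least $\Pr(\mathcal N(0,1)\ge\beta_*)$, a positive constant. On this event, (13) with $y=x_F$ gives $\zeta(x)\ge F(x_F)-(\mu+r)(\hat x)$. The right side does not depend on $\zeta$, so it is at most $Cz$. Adding $(\mu-u)(\hat x)\le\beta s(\hat x)$ proves (14).

*Case 2: Condition II holds and $\hat x\notin U$.* By (12), if $c_2$ is small enough,

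$$(\mu+r)(\hat x)\ge\operatorname{av}F+\operatorname{av}(\mu-u)\ge F(x^*)-C\sqrt{D_{t-1}}-\beta/\sqrt{N_{t-1}}\ge F(x^*)-c_1 .$$

With (8), this gives $c_1\le(\mu-u)(\hat x)\le\beta s(\hat x)\le C\beta z$. Since $\Delta_F\le C$, (14) follows.

*Case 3: $\hat x\in U$.* Here $\nabla(\mu+r)(\hat x)=0$, so $\nabla F(\hat x)=\nabla(u-\mu)(\hat x)$. Write this vector as $gv$, with $0\le g\le C$ and $|v|=1$. By (10), $\operatorname{sd}\partial_v\zeta(\hat x)\ge g/\bar\beta$. Also $\|\mu+r\|_{C^2}\le C\bar\beta$, because $\|\mu-u\|\le\beta$.

For $0\le\lambda\le\rho_0$, apply (13) at both points $\hat x\pm\lambda v$. Taylor's theorem gives

$$\zeta(x)\ge\zeta(\hat x)+\lambda|\partial_v\zeta(\hat x)|-C\lambda^2\big(\bar\beta+\|\zeta\|_{C^2}\big).$$

Taking expectations gives $z\ge c\lambda g/\bar\beta-C\lambda^2\bar\beta$. Choose $\lambda$ to be a small constant times $g/\bar\beta^2$. Then $z\ge cg^2/\bar\beta^3$. By (9), $\Delta_F(\hat x)\le Cg^2$, which proves (14).

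These cases cover every regular time. Since $x$ maximizes $F+(\mu-u)+\zeta$,

$$\Delta_F(x)\le\Delta_F(\hat x)+\beta s(\hat x)+\beta s(x)+\zeta(x)-\zeta(\hat x).$$

Hence $\mathbb E|x-x_F|^2\le C\bar\beta^3\,\mathbb E[|\zeta(x)|+s(x)]$. Moreover, $x^\circ$ maximizes $f+r$, so Lemma 1 gives

$$c|x^\circ-x_F|^2\le\Delta_F(x^\circ)\le|(u-f)(x_F)|+|(u-f)(x^\circ)|\le C\chi^p .$$

If $r$ is not small, then $|x-x^\circ|^2\le d=d\chi^p$. Average over $r$ and use $\mathbb E\chi^p\le\sqrt\Psi$. ∎

The factor $(1+\beta)^3$ is too large for Lemma 5 to control $W_t$, since our bound on $\beta$ depends on $W_t$. We therefore need a second estimate, in which the prediction error has a constant coefficient. Set $Y=1$ if $N_{t-1}<1$. Otherwise set

$$Y=\min\Big\{1,\ \chi^{2p}+D_{t-1}^p+(\beta^2/N_{t-1})^{p/2}+|\operatorname{av}\zeta|^p+\zeta(x)^2\Big\}.$$

**Lemma 6.** Every query satisfies $|x-x^*|^{2p}\le C(Y+\psi^2)$.

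*Proof.* The left side is at most $d^p$, so we may assume $Y<1$ and $|\psi|<1$. Then $N_{t-1}\ge1$, the residual is small, and $|\zeta(x)|<1$. Let $F=u+r$. The inequality $\tilde f(x)\ge\operatorname{av}\tilde f$ and (12) give

$$\Delta_F(x)\le\operatorname{av}\Delta_F+\beta/\sqrt{N_{t-1}}+|\operatorname{av}\zeta|+|\zeta(x)|+|\psi| .$$

By (9), $\operatorname{av}\Delta_F\le C(D_{t-1}+\chi^2)$ and $|x-x^*|^2\le C(\Delta_F(x)+\chi^2)$. Raise the resulting bound to the power $p$, and use $w^p\le w^2$ for $w\in[0,1]$. ∎

**Induction.** Let $\Omega$ be the event on which the following hold for all $t$:

- inequality (11);
- the second bound in (7) for $X=s(x)^2$;
- the first bound in (7) for $X=Y$, for $X=|x-x^*|^2/d$ and for $X=|x-x^\circ|^2/d$.

Then $\Pr(\Omega)\ge1-5e^{-\tau}$, and we work on $\Omega$. Since $(B/\tau)\sum_{j\ge1}(1+N_j)^{-2}\le1$, Lemma 3 gives, for all $t$,

$$\bar{\mathsf S}_t\big[\zeta(x)^2+s(x)^2\big]\le C\ell_t(1+\Gamma_t).\tag{15}$$

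Fix $p'\in(1,p/2]$ with $p'\vartheta<1$, and put $a_1=(1+p')/(1-p'\vartheta)$. We show that every $t$ with $N_t\Psi\le1$ satisfies

$$t\text{ is regular}\quad\text{and}\quad\beta_t^2\le\beta_*^2\ell_t^{a_1}.\tag{16}$$

For $t=0$ this follows from (11). Let $t\ge1$ satisfy $N_t\Psi\le1$, and assume (16) at all earlier times.

*Step 1: tracking.* Put $a_2=(3a_1+1)/2$. For $j\le t$, combine Lemma 5, Cauchy–Schwarz, (15) and $N_j\sqrt\Psi\le\sqrt{N_j}$. This gives

$$\bar{\mathsf S}_j\big[|x-x^\circ|^2\big]\le C\ell_j^{a_2}\sqrt{N_j(1+\Gamma_j)}.\tag{17}$$

We always have $|x^\circ-x^*|\le C\chi$, and $\mathbb E\chi^2\le\Psi^{1/p}$. So, for $j\le t$ with $N_j\ge1$,

$$D_j\le C\ell_j^{a_2}\sqrt{(1+\Gamma_t)/N_j}+C\Psi^{1/p}.\tag{18}$$

*Step 2: the bound on $W_t$.* Since $D_j\le d$ and $2p'\le p$, (18) implies

$$D_j^p\le C\big(\ell_j^{2a_2}(1+\Gamma_t)/N_j\big)^{p'}+C\Psi .$$

For any fixed exponent $a'$, we have $(B/\tau)\sum_{j:N_j\ge1}\ell_j^{a'}N_j^{-p'}\le C$, because $p'>1$ and $B\le\tau$. The contributions to $\bar{\mathsf S}_t[Y]$ are therefore bounded as follows.

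- Steps $j$ with $N_{j-1}<1$ contribute at most $2$.
- The terms $\chi^{2p}$ contribute at most $N_t\Psi\le1$.
- The terms $D_{j-1}^p$ contribute at most $C(1+\Gamma_t)^{p'}$.
- The terms involving $\beta$ and $\operatorname{av}\zeta$ contribute at most $C$, by (16) and (12).
- The terms $\zeta(x)^2$ contribute at most $C\ell_t(1+\Gamma_t)$, by (15).

Lemma 6 now gives $W_t\le CP_t+C\ell_t(1+\Gamma_t)^{p'}$. Insert (11). If $\kappa$ is small enough, the resulting multiple of $W_t$ can be absorbed on the left. Lemma 2 then yields

$$1+W_t\le C\ell_t^{1+p'}(1+W_t)^{p'\vartheta}.$$

Thus $1+W_t\le C\ell_t^{a_1}$. By Lemma 2 and (11),

$$1+\Gamma_t\le C\ell_t^{a_1},\qquad\beta_t^2\le C_1\big(1+C\kappa\ell_t^{a_1}\big).\tag{19}$$

For small $\kappa$, this proves the second part of (16).

*Step 3: regularity.* Put $a=a_2+a_1/2$. If $N_t\ge1$, then (18), (19) and $\Psi\le1/N_t$ give

$$D_t\le C\ell_t^aN_t^{-1/2}+CN_t^{-1/p}.$$

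Hence there is a constant $N_*$, independent of $\kappa$, such that Condition II holds whenever $N_t\ge N_*$. If $N_t<N_*$, then (19) gives Condition I, provided that $C\kappa\log^{a_1}(e+N_*)\le1$.

Each requirement on $\kappa$ is independent of $t$. A single choice of $\varepsilon_0$ and $\tau_0$ therefore completes the induction.

**Conclusion.** Suppose $n\Psi\le\tau$. If $n\ge\tau$, then (7), (17) and (19) give

$$\sum_{t,b}|x_{t,b}-x_{t,b}^\circ|^2\le C\tau\big(\ell_T^a\sqrt{N_T}+1\big)\le C\mathcal E_n .$$

If $n<\tau$, the sum is at most $dn\le d\,\mathcal E_n$. ∎

### B.2 Proof of Lemma 1

Let $J$ be the span of the representers of the derivatives at $x^*$ of orders $0,\dots,\lfloor p\rfloor$, and let $\Pi_J$ be the projection onto $J$. These derivatives agree for $h$ and $\Pi_Jh$, and they determine $\Pi_Jh$. Since $J$ is finite dimensional, $\|\Pi_Jh\|\le C\|h\|_{C^p}$. By (5), if $\varepsilon_V$ is small enough,

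$$\|\Pi_J(I-\Pi)\|\le C\varepsilon_V^\theta\le\tfrac12 .$$

On $J$, the operator $\Pi_J\Pi$ equals $I-\Pi_J(I-\Pi)$, so it has an inverse of norm at most $2$. Let $v\in J$ solve $\Pi_J\Pi v=\Pi_J(I-\Pi)f$. Then $\|v\|\le\min\{1,C\varepsilon_V^\theta\}\|f\|$.

Set $u=\Pi(f+v)$. Then $\|u\|\le2\|f\|$ and $\Pi_Ju=\Pi_Jf$. The difference $f-u=(I-\Pi)f-\Pi v$ has $C^p$ norm at most $C\varepsilon_V^\theta$, by (5) and Assumption 2. Its derivatives at $x^*$ vanish up to order $\lfloor p\rfloor$, so Taylor's theorem gives the last claim. ∎

### B.3 Proof of Theorem 3

Let $\xi=\nabla r(x^*)\sim\mathcal N(0,\Sigma)$, and note that $\operatorname{tr}\Sigma\le C\Phi$. The bound on $\Psi$ follows from $\mathbb E|\xi|^{2p}\le C(\operatorname{tr}\Sigma)^p$ and (6).

Put $R^\circ=n\,\mathbb E\Delta_f(x^\circ)$. By (9), $|\nabla f(y)|\le C|y-x^*|\le C\sqrt{\Delta_f(y)}$, so $\sqrt{\Delta_f}$ is Lipschitz. Minkowski's inequality, Theorem 1 and $ne^{-\tau}\le1$ give

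$$\Big|\sqrt{R(T,B;f)}-\sqrt{R^\circ}\Big|\le C\Big(\sum_{t,b}\mathbb E|x_{t,b}-x^\circ_{t,b}|^2\Big)^{1/2}\le C\sqrt{\mathcal E_n}.\tag{20}$$

Suppose $r$ is small, and put $y=x^\circ-x^*$. Then $|y|\le C|\xi|$ and $|\xi|\le\|r\|_{C^2}\le1$. The Hessian of $f$ is $\omega$-Hölder, so the first-order condition at $x^\circ$ reads

$$0=-Ay+\xi+O\big(\|r\|_{C^2}^\omega|\xi|\big).$$

Also $\Delta_f(x^\circ)=\frac12y^\top Ay+O(|y|^{2+\omega})$. Therefore

$$\big|\Delta_f(x^\circ)-\tfrac12\xi^\top A^{-1}\xi\big|\le C\|r\|_{C^2}^\omega|\xi|^2 .$$

If $r$ is not small, the same bound holds with a constant added on the right. This happens with probability at most $\Psi$.

Take expectations, and use Cauchy–Schwarz, (6) and $\mathbb E|\xi|^4\le C\Phi^2$. We obtain

$$|R^\circ-n\Phi|\le C\varepsilon_V^{\theta\omega}n\Phi+Cn\Psi .$$

Finally, $n\Psi\le\min\{n,\tau\}\le\mathcal E_n$. Combining these bounds with (20) proves the theorem. ∎

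### B.4 Proof of Theorem 4

If the queries stay close to $x^*$ despite the residual, the posterior mean must have a sharp peak. We show that the data cannot support such a peak. In this proof, $c$ and $C$ may depend on $c_r$, but $C_1$ does not.

Write $N=N_T$ and $\ell=\ell_T$, and define the random quantities

$$\rho^2=\bar{\mathsf S}_T\big[|x-x^*|^2\big]/N,\qquad\bar\rho=\ell\,(\rho+N^{-1/2}).$$

By (9), $R(T,B;f)\ge cn\,\mathbb E\rho^2$.

Intersect $\Omega$ with the event that the second bound in (7) holds for $X=\min\{1,\psi^2\}$. For $\tau_0\ge3$, the intersection has probability at least $1/2$. It suffices to prove that, on this event,

$$\rho^2\ge c\,(1+N)^{-1/(p+1)}\ell^{-2}.\tag{21}$$

Inequalities (11) and (15) hold on $\Omega$ with no restriction on $N\Psi$.

**A typical step.** We have $W_T\le C\,\mathsf S_T[|x-x^*|^2]\le C(1+N\rho^2)$. By (11), (15) and Lemma 2,

$$\bar{\mathsf S}_T\big[\min\{1,\psi^2\}+\zeta(x)^2\big]\le C\ell(\ell+W_T)\le CN\bar\rho^2 .$$

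Hence some step $t\le T$ satisfies

$$\mathbb E_{t-1}|x-x^*|^2\le3\rho^2,\qquad\mathbb E_{t-1}\big[\min\{1,\psi^2\}+\zeta(x)^2\big]\le C\bar\rho^2.\tag{22}$$

Fix the history before this step. Probabilities below refer to a fresh draw of $(\zeta,r)$.

**A lower bound on $\rho$.** By (4), the Gaussian variable $\partial_1\tilde f(x^*)$ has variance at least $c_r^2$. So $|\nabla\tilde f(x^*)|\ge c_r/4$ with probability at least $3/4$. By (6), $\|\tilde f\|_{C^2}\le C(1+\beta)$ with probability at least $3/4$.

The query $x$ either lies on the boundary of $\mathcal X$ or is a critical point of $\tilde f$. When both events occur, $|x-x^*|\ge c/(1+\beta)$ in either case. Thus (22) gives

$$\rho\ge c/(1+\beta).\tag{23}$$

**An upper bound on $\beta$.** We claim that

$$\beta^2\le C(\ell+N\bar\rho^{2p}).\tag{24}$$

Let $C_u\le C$ be a Lipschitz constant of $u$, and put $\pi_0=\frac12\Pr\big(\mathcal N(0,1)\ge(C_u+1)/c_r\big)$. By (22), (6) and Markov's inequality, there is a constant $C_2$ such that, with probability greater than $1-\pi_0$,

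$$\max\big\{|x-x^*|,\ \min\{1,|\psi|\},\ |\zeta(x)|\big\}\le C_2\bar\rho,\qquad\|r\|_{C^2}\le C_2 .$$

If $C_2\bar\rho\ge1$, then (24) follows from (11) and $W_T\le CN$. Otherwise $|\psi|\le C_2\bar\rho$ on this event, and so

$$\max\tilde f=u(x)+\psi+\zeta(x)+r(x)\le u(x^*)+r(x^*)+C\bar\rho .$$

Fix $y\in\mathcal X$. By (4) and independence, with probability at least $\pi_0$ we have both $\zeta(y)\ge0$ and $r(y)-r(x^*)\ge(C_u+1)|y-x^*|$. The two events intersect, and therefore

$$\mu(y)+(C_u+1)|y-x^*|\le u(x^*)+C\bar\rho\le u(y)+C_u|y-x^*|+C\bar\rho .$$

This inequality involves neither $\zeta$ nor $r$, so it holds for every $y$. It implies that either $|y-x^*|\le2C\bar\rho$ or $|y-x^*|\le2(u-\mu)(y)$. Hence

$$|y-x^*|^{2p}\le4d^{p-1}(u-\mu)(y)^2+C\bar\rho^{2p}.$$

Summing over the previous queries gives $W_{t-1}\le4d^{p-1}\beta^2+CN\bar\rho^{2p}$. We may choose $\varepsilon_0$ and $\tau_0$, independently of $c_r$, so that $4d^{p-1}C_1\kappa\le1/2$. Then (11) yields (24).

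**Conclusion.** If $N\le1$, then $\beta\le C$ by (11), and (21) follows from (23). If $N>1$, then (23) and (24) give

$$\rho^{-2}\le C\ell^{2p}(1+N\rho^{2p}).$$

So either $\rho^2\ge c\ell^{-2p}$ or $\rho^{2p+2}\ge c/(N\ell^{2p})$. Each alternative implies (21). ∎

### B.5 Proof of Corollary 1

For $M=\infty$ and a linear combination $l$ of point evaluations and first derivatives,

$$\operatorname{Var}l(r)=\sup\{l(h)^2:\ \|h\|\le1,\ h|_Z=0\}.\tag{25}$$

**Part 1.** Both kernels have an everywhere positive spectral density. Evaluations at distinct points, together with the first partial derivatives at $x^*$, are therefore linearly independent on $H$. If $x^*\notin Z$, it follows that $\Sigma\succ0$, and that $\operatorname{Var}(r(y)-r(x^*))>0$ for every $y\ne x^*$.

Near $x^*$, this variance equals $(y-x^*)^\top\Sigma(y-x^*)+O(|y-x^*|^3)$. Continuity and compactness give (4).

**Part 2.** The norm of $H$ is equivalent to the Sobolev norm of order $\nu+d/2$. Let $\varrho\asymp m^{-1/d}$ be the grid spacing. The sampling inequality of [22], applied to first derivatives in the supremum norm, states that for small $\varrho$ and $h|_Z=0$,

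$$\|\nabla h\|_\infty\le C\varrho^{\nu-1}\|h\| .$$

By (25), $\Sigma\preceq C\varrho^{2\nu-2}I$.

For the converse, let $z$ be a grid point nearest to $x^*$. Let $\varphi$ be a smooth function that equals $1$ near the origin and is supported in the open ball of radius $1/2$. For a unit vector $v$, put

$$h(y)=\langle v,y-z\rangle\,\varphi\big((y-x^*)/\varrho\big).$$

This function vanishes on $Z$ and has $\nabla h(x^*)=v$. By scaling, $\|h\|\le C\varrho^{1-\nu}$. So (25) gives $\Sigma\succeq c\varrho^{2\nu-2}I$, and hence $\Phi\asymp m^{-2(\nu-1)/d}$.

Choose the exponents in Assumption 2 with $s<p<q<\nu$. Since $\varepsilon_V\le C\varrho$, Theorem 3 gives $\Psi\le C\Phi^p$. For large $m$ and $n$, the stated $\tau$ therefore satisfies (3) and $\tau\ge\max\{\log n,n\Psi\}$.

The function $w\mapsto\sqrt w\log^a(e+1/w)$ is subadditive, so

$$\mathcal E_n\le\tilde O(\sqrt{Bn})+Cn\,\Phi^{s/2}\log^a(e+1/\Phi).$$

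Since $s>2$, the last term is $o(n\Phi)$ as $m\to\infty$. Theorem 3 now gives $|R(T,B;f)-n\Phi|\le\frac12n\Phi+\tilde O(\sqrt{Bn})$ for all large $m$ and $n$. ∎
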